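\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tcolorbox}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1.\;}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\sw}{\mathsf{sw}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\rk}{\mathsf{rank}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\utp}{\vec u}
\newcommand{\prefp}{\vec\sigma}
\newcommand{\dich}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Linear-Size Program\\ for Instance-Optimal Unit-Sum Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ agents with hidden unit-sum utilities each rank all of $m$ alternatives. Ebadian, Filos-Ratsikas, Latifian, and Shah proved that a distribution of minimum distortion on such a profile can be found by a linear program with $O(nm)$ variables, constraints, and nonzero coefficients. We give a shorter proof, with a program that has about half as many variables. It rests on one observation: the most that an agent can lose by forgoing an alternative is monotone along her ranking. As a result, these losses never have to be evaluated, and the program is verified by one substitution and one summation by parts. We also reprove their result that the distortion of a given distribution on a given profile can be computed in $O(nm\log(nm))$ arithmetic operations and comparisons, without enumerating breakpoints or searching among them.
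\end{abstract}

\section{Introduction}

A voting rule that sees only rankings cannot in general maximize the sum of the agents' utilities. Its \emph{distortion}, a notion due to Procaccia and Rosenschein~\cite{PR06}, is the largest factor by which it can fall short. For $m$ alternatives and unit-sum utilities, the best distortion of a randomized rule is $\Theta(\sqrt m)$, by a lower bound of Boutilier et al.~\cite{BCHLPS} and an upper bound of Ebadian, Kahng, Peters, and Shah~\cite{EKPS}.

A particular profile may admit a much better guarantee, so one would like to compute the best distribution for the profile at hand. For $n$ agents, Boutilier et al.~\cite{BCHLPS} did this with a linear program (LP) that has $O(nm^2)$ variables and constraints. Ebadian, Filos-Ratsikas, Latifian, and Shah~\cite{EFLS} brought the size down to $O(nm)$, the number of entries in the input. They first characterize the worst-case utilities, then derive a formula for each agent's worst-case contribution, and finally compress that formula. This paper addresses the following question.\smallskip

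\noindent\emph{Can one obtain a program of size $O(nm)$ without working out the worst case at all?}

\subsection{Our contributions}

Throughout, rankings are complete and utilities are nonnegative and unit-sum, as in~\cite{EFLS}.

\subsubsection*{The optimal distribution}
We answer the question positively by proving \cite[Theorem~3]{EFLS} in full (Theorem~\ref{thm:lp}). Against any fixed outcome, an agent stands to lose at least as much by forgoing a higher-ranked alternative as by forgoing a lower-ranked one. This holds for every utility function consistent with her ranking, so it holds in the worst case, whatever that case may be. Once this monotonicity is imposed, the $m^2$ inequalities that compare a rank with a prefix of her ranking follow from $2m$ of them. Table~\ref{tab:size} compares the resulting program with the earlier one.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
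\toprule
 & Auxiliary families & Variables & Constraints\\
\midrule
Program $\mathcal P$ of \cite{EFLS} & $4$ & $4nm-n+m$ & $7nm-5n+m$\\
Program $\LL$ (this paper) & $2$ & $2nm+m$ & $4nm-n+m$\\
\bottomrule
\end{tabular}
\caption{The two programs for $m\ge2$, not counting the $m$ sign constraints in each.}
\label{tab:size}
\end{table}

\subsubsection*{The distortion of a given distribution}
We also reprove the other two theorems of~\cite{EFLS}. That dichotomous utilities are a worst case takes a few lines (Theorem~\ref{thm:dich}). For evaluating a given distribution in $O(nm\log(nm))$ operations, we give an algorithm that repeatedly lowers one estimate and discards dominated options (Theorem~\ref{thm:eval}). Neither result is needed for Theorem~\ref{thm:lp}.

\subsection{Related work and discussion}

The only earlier proof of the $O(nm)$ bound that we know of is the one in~\cite{EFLS}; our theorem references are to its arXiv version. We keep three of its ideas: absorbing the distortion into the probability vector, maximizing over each agent separately, and storing prefix sums in variables. A similar rescaling was used for metric distortion by Charikar and Ramakrishnan~\cite{CR22}.

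The difference is the use of monotonicity. The proof in~\cite{EFLS} invokes its characterization theorem to write each worst-case loss as a maximum of $m$ terms. This gives an LP with $O(nm^2)$ constraints. Each maximum is then split in two, and each half is computed by its own family of running-maximum variables (see Appendix~\ref{app:old}). Our proof needs neither the formula, nor the intermediate LP, nor these two families. What remains of the characterization is a summation by parts, the textbook step behind first-order stochastic dominance. Like~\cite{EFLS}, and unlike~\cite{BCHLPS}, we do not use LP duality.

For \emph{additive} distortion, Kahng and Kehne~\cite{KK22} compute an instance-optimal rule; see also Nunley~\cite[Proposition~2]{Nun26}. There, the worst utility function against an alternative is uniform on the prefix ending at that alternative, whatever the distribution. In the multiplicative setting the worst prefix depends on the distribution, which is why it pays to avoid finding it.

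The evaluation algorithm of~\cite{EFLS} combines a decision procedure, an enumeration of two kinds of breakpoints, a binary search, and a final recovery step. Ours works with the same lines, up to rescaling, and replaces these four stages by one descent. Its update is that of Dinkelbach's method~\cite{Din67}. Its deletion of dominated neighbors is in the spirit of Graham's scan~\cite{Gra72}, which~\cite{EFLS} uses to find breakpoints.

\section{Preliminaries}

We write $[t]=\{1,\dots,t\}$, and $\Delta(A)$ for the probability distributions on a finite set $A$.

\subsubsection*{Rankings and utilities}
There is a set $N$ of $n\ge1$ agents and a set $A$ of $m\ge1$ alternatives. Agent $i$ reports a bijection $\sigma_i:[m]\to A$ that lists the alternatives from best to worst, and $\rk_i(a)=\sigma_i^{-1}(a)$. The utility functions \emph{consistent} with her report form the compact set
\[
\calC(\sigma_i)=\Big\{u\in\mathbb R^A:\ u(\sigma_i(1))\ge\dots\ge u(\sigma_i(m))\ge0,\ \ \sum\nolimits_{a\in A}u(a)=1\Big\}.
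\]
For a preference profile $\prefp=(\sigma_i)_{i\in N}$, the set of consistent utility profiles is $\calC(\prefp)=\prod_i\calC(\sigma_i)$. We extend utilities linearly to all $x\in\mathbb R_{\ge0}^A$ by $u(x)=\sum_a x_au(a)$. Social welfare is $\sw(a,\utp)=\sum_iu_i(a)$ for an alternative and $\sw(x,\utp)=\sum_iu_i(x)$ for a vector.

\subsubsection*{Distortion}
For $p\in\Delta(A)$, put
\[
\dist(p,\utp)=\frac{\max_{a\in A}\sw(a,\utp)}{\sw(p,\utp)},
\qquad
\dist(p,\prefp)=\sup_{\utp\in\calC(\prefp)}\dist(p,\utp).
\]
The numerator is always positive, and a zero denominator gives the value $\infty$. Both quantities lie in $[1,\infty]$.

\section{Computing optimal distributions and their distortion}

Fix a preference profile $\prefp$. Following~\cite{EFLS}, we record a distribution $p$ and a bound $d$ on its distortion in the single vector $x=d\cdot p$.

\begin{definition}[Cover]
A vector $x\in\mathbb R^A_{\ge0}$ is a \emph{cover} if $\sw(x,\utp)\ge\sw(a,\utp)$ for all $a\in A$ and $\utp\in\calC(\prefp)$.
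\end{definition}

\subsection{A linear program from monotone losses}

In the program below, $s_{i,k}$ is the mass that $x$ puts on agent $i$'s top $k$ alternatives, and $y_{i,k}$ bounds her loss from receiving $x$ instead of her $k$-th alternative. The $s$ and $y$ variables are unrestricted in sign, and $s_{i,0}$ stands for the constant $0$.

\begin{tcolorbox}
\centerline{\underline{Linear Program $\LL$}}
\begin{align}
\text{min}\quad & \sum\nolimits_{a\in A}x_a \notag\\
\text{s.t.}\quad
& s_{i,k}=s_{i,k-1}+x_{\sigma_i(k)} && \forall i\in N,\ k\in[m] \label{c:sum}\\
& y_{i,k}\ge y_{i,k+1} && \forall i\in N,\ k\in[m-1] \label{c:mono}\\
& s_{i,k}+k\,y_{i,k}\ge1,\qquad s_{i,k}+k\,y_{i,m}\ge0 && \forall i\in N,\ k\in[m] \label{c:prefix}\\
& \sum\nolimits_{i\in N}y_{i,\rk_i(a)}\le0 && \forall a\in A \label{c:total}\\
& x_a\ge0 && \forall a\in A \notag
\end{align}
\end{tcolorbox}

\begin{theorem}[{\cite[Theorem 3]{EFLS}, with a smaller program}]\label{thm:lp}
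For every preference profile $\prefp$, program $\LL$ has $O(nm)$ variables, constraints, and nonzero coefficients. It has an optimal solution, and its optimal value is $d^*=\min_{p\in\Delta(A)}\dist(p,\prefp)$. For every optimal solution $(x,s,y)$, the distribution $p^*=x/d^*$ has distortion $d^*$.
\end{theorem}

\begin{proof}
We show that $x$ is a cover if and only if it is part of a feasible solution.

\paragraph{Covers are feasible}
Given a cover $x$, define $s$ by \eqref{c:sum} and set
\[
y_{i,k}=\max_{u\in\calC(\sigma_i)}\big(u(\sigma_i(k))-u(x)\big).
\]
Every $u\in\calC(\sigma_i)$ is nonincreasing along $\sigma_i$, which gives \eqref{c:mono}. Substituting the function $u$ that equals $1/k$ on the top $k$ alternatives and $0$ elsewhere gives $y_{i,k}\ge(1-s_{i,k})/k$ and $y_{i,m}\ge-s_{i,k}/k$, which is \eqref{c:prefix}. For each $a$, the maximizers defining the numbers $y_{i,\rk_i(a)}$ form a profile $\utp\in\calC(\prefp)$, so the sum in \eqref{c:total} equals $\sw(a,\utp)-\sw(x,\utp)\le0$.

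\paragraph{Feasible solutions are covers}
Let $(x,s,y)$ be feasible, $\utp\in\calC(\prefp)$, and $a\in A$. Fix an agent $i$ and let $r=\rk_i(a)$. By \eqref{c:mono} and \eqref{c:prefix}, the number $s_{i,k}+k\,y_{i,r}$ is at least $0$ for all $k$, and at least $1$ for $k\ge r$. Put $c_k=u_i(\sigma_i(k))-u_i(\sigma_i(k+1))$ for $k<m$ and $c_m=u_i(\sigma_i(m))$. These numbers are nonnegative, and summation by parts gives $\sum_kc_ks_{i,k}=u_i(x)$ and $\sum_kkc_k=1$. Hence
\[
u_i(x)+y_{i,r}\;=\;\sum_{k=1}^m c_k\,(s_{i,k}+k\,y_{i,r})\;\ge\;\sum_{k=r}^m c_k\;=\;u_i(a).
\]
Summing over $i$ and using \eqref{c:total} yields $\sw(x,\utp)\ge\sw(a,\utp)$.

\paragraph{Value and size}
The all-ones vector is a cover and the objective is nonnegative, so $\LL$ has an optimal solution. The zero vector is not a cover. Any other $x\ge0$ equals $d\cdot p$ with $d=\sum_ax_a$ and $p\in\Delta(A)$, and by definition it is a cover exactly when $\dist(p,\prefp)\le d$. Minimizing $d$ therefore gives the claims about $d^*$ and $p^*$. Finally, there are $2nm+m$ variables, and \eqref{c:sum}--\eqref{c:total} are $4nm-n+m$ constraints with at most $10nm$ nonzero coefficients.
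\end{proof}

\subsection{Dichotomous worst cases}

Let $\dich_{i,k}$ be the function substituted above, equal to $1/k$ on agent $i$'s top $k$ alternatives and $0$ elsewhere. As in~\cite{EFLS}, a utility profile is \emph{dichotomous} if each $u_i$ is one of $\dich_{i,1},\dots,\dich_{i,m}$. The numbers $c_k$ from the last proof give the standard decomposition of any $u_i\in\calC(\sigma_i)$, which also underlies the proof in~\cite{EFLS}:
\begin{equation}\label{eq:mix}
u_i=\sum_{k=1}^m kc_k\,\dich_{i,k},\qquad\text{where } kc_k\ge0\text{ and }\sum_{k=1}^m kc_k=1.
\end{equation}

\begin{theorem}[{\cite[Theorem 2]{EFLS}}]\label{thm:dich}
For every $\prefp$ and $p\in\Delta(A)$, some dichotomous $\utp\in\calC(\prefp)$ satisfies $\dist(p,\utp)=\dist(p,\prefp)$.
\end{theorem}

\begin{proof}
Let $d$ be the largest value of $\dist(p,\utp)$ over the finitely many dichotomous profiles. If $d=\infty$, we are done. Otherwise the inequalities $\sw(a,\utp)\le d\cdot\sw(p,\utp)$, for $a\in A$, hold for all dichotomous $\utp$ and are linear in $\utp$. Sampling from \eqref{eq:mix} independently for each agent expresses any consistent profile as an average of dichotomous ones. So the inequalities hold on all of $\calC(\prefp)$, and $\dist(p,\prefp)\le d$.
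\end{proof}

\subsection{Distortion of a given distribution}

Now suppose that $p\in\Delta(A)$ is given. We charge unit time for each arithmetic operation and comparison.

\begin{theorem}[{\cite[Theorem 4]{EFLS}, with a different algorithm}]\label{thm:eval}
For every $\prefp$ and $p\in\Delta(A)$, Algorithm~\ref{alg} computes $\dist(p,\prefp)\in[1,\infty]$ exactly, in $O(nm\log(nm))$ time.
\end{theorem}

We compute the reciprocal $\lambda^*=1/\dist(p,\prefp)\in[0,1]$. In this subsection $s_{i,k}=\sum_{j\le k}p_{\sigma_i(j)}$. Give agent $i$ the $m+1$ affine functions
\[
L_{i,k}(\lambda)=\frac{\lambda-s_{i,k}}{k}\quad(k\in[m]),
\qquad
L_{i,m+1}(\lambda)=-\min_{k\in[m]}\frac{s_{i,k}}{k}.
\]
Their slopes $1,\frac12,\dots,\frac1m,0$ are nonnegative and strictly decreasing. For $a\in A$, define the nondecreasing function
\[
F_a(\lambda)=\sum_{i\in N}\ \max_{\rk_i(a)\le k\le m+1}L_{i,k}(\lambda).
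\]

\begin{lemma}\label{lem:F}
For $\lambda\ge0$, we have $\lambda\le\lambda^*$ if and only if $F_a(\lambda)\le0$ for every $a\in A$.
\end{lemma}

\begin{proof}
By \eqref{eq:mix}, the maximum of $\lambda u(a)-u(p)$ over $u\in\calC(\sigma_i)$ is attained at some $\dich_{i,k}$. The value at $\dich_{i,k}$ is $L_{i,k}(\lambda)$ if $k\ge\rk_i(a)$, and is $-s_{i,k}/k\le L_{i,m+1}(\lambda)$ otherwise. For a $k$ minimizing $s_{i,k}/k$, the value is at least $L_{i,m+1}(\lambda)$, because $\lambda\ge0$. So the maximum is the $i$-th summand of $F_a(\lambda)$, and
\[
F_a(\lambda)=\max_{\utp\in\calC(\prefp)}\big(\lambda\,\sw(a,\utp)-\sw(p,\utp)\big).
\]
The claim now follows from the definition of distortion.
\end{proof}

\begin{algorithm}[ht]
\KwIn{Preference profile $\prefp$ and distribution $p$}
\KwOut{$\dist(p,\prefp)$}
$\lambda\gets1$, and $K_i\gets[m+1]$ for every $i\in N$\;
\For{$a\in A$}{
  \Repeat{this pass deleted nothing}{
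    $G\gets\sum_{i\in N}L_{i,k_i}$, where $k_i=\min\{k\in K_i: k\ge\rk_i(a)\}$\;
    \lIf{$G(\lambda)>0$}{$\lambda\gets$ the root of $G$}
    \If{some $K_i$ has consecutive elements $k<k'$ with $L_{i,k}(\lambda)\le L_{i,k'}(\lambda)$}{
      choose one such pair and delete $k$ from $K_i$\;
    }
  }
}
\Return{$1/\lambda$, where $1/0=\infty$}\;
\caption{Evaluating a distribution by descent}
\label{alg}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:eval}]
The index $m+1$ is never deleted, so each $k_i$ is well defined. Every pass of the inner loop deletes an index or finishes an alternative. Hence there are at most $nm+m$ passes in total.

\paragraph{The estimate stays at or above $\lambda^*$}
This is true initially. In any pass, $G(\lambda^*)\le F_a(\lambda^*)\le0$ by Lemma~\ref{lem:F}. So if $G(\lambda)>0$, the affine function $G$ has a unique root, which lies in $[\lambda^*,\lambda)$. In particular, $\lambda$ never increases.

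\paragraph{The final estimate is at most $\lambda^*$}
When $k$ is deleted in favor of $k'>k$, the inequality $L_{i,k}(\lambda)\le L_{i,k'}(\lambda)$ remains true from then on, since $L_{i,k}$ has the larger slope and $\lambda$ never increases. Following such inequalities upward, the value at any deleted index is at most the value at some larger index still in $K_i$. When the loop for $a$ ends, the values $L_{i,k}(\lambda)$ decrease along each $K_i$. Thus $k_i$ attains the $i$-th maximum in $F_a(\lambda)$, and $F_a(\lambda)=G(\lambda)\le0$. Later decreases of $\lambda$ preserve $F_a(\lambda)\le0$. At termination this holds for all $a$, so $\lambda\le\lambda^*$ by Lemma~\ref{lem:F}.

\paragraph{Running time}
Store each $K_i$ in a balanced search tree. Store the consecutive pairs of all agents in one further tree, keyed by the point where the pair's two lines cross. Building the lines and the trees takes $O(nm\log(nm))$ time. A pair permits a deletion exactly when its key is at least $\lambda$, so it suffices to inspect the largest key. A deletion removes at most two pairs, adds at most one, and changes at most one summand of $G$, which we store as a slope and an intercept. Each pass therefore takes $O(\log(nm))$ time, apart from computing $G$ afresh with $n$ tree searches once per alternative. The total is $O(nm\log(nm))$.
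\end{proof}

\section{Discussion and future work}

The proof of Theorem~\ref{thm:lp} depends little on the normalization. Suppose that unit-sum is replaced by $\sum_kw_k\,u(\sigma_i(k))=1$ for fixed weights $w_k\ge0$ with $w_1>0$, and let $W_k=w_1+\dots+w_k$. Replace the coefficient $k$ in \eqref{c:prefix} by $W_k$. The same proof then applies, with the substituted function equal to $1/W_k$ on the top $k$ alternatives and with $\sum_kW_kc_k=1$.

We have compared the two programs only by size, and have not tested whether $\LL$ is solved faster in practice. We have also not revisited the results of~\cite{EFLS} on positional scoring rules. Finally, Algorithm~\ref{alg} makes only $O(nm)$ passes, and its logarithmic factor comes entirely from the search trees. It would be interesting to know whether that factor can be removed.

\appendix
\section{Comparing with the program of Ebadian et al.}\label{app:old}

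In our notation, program $\mathcal P$ of~\cite{EFLS} has the same objective and sign constraints as $\LL$, and it shares \eqref{c:sum} and \eqref{c:total}. Our $x$ and $y_{i,k}$ correspond to its $\widehat p$ and $\delta_{i,\sigma_i(k)}$. In place of \eqref{c:mono} and \eqref{c:prefix}, it has further variables $\alpha_{i,k}$ for $k\in[m-1]$ and $\beta_{i,k}$ for $k\in[m]$, subject to the following constraints wherever the indices are defined:
\begin{align*}
y_{i,k}&\ge\alpha_{i,k-1}, & \alpha_{i,k}&\ge\alpha_{i,k-1}, & \alpha_{i,k}&\ge-s_{i,k}/k,\\
y_{i,k}&\ge\beta_{i,k}, & \beta_{i,k}&\ge\beta_{i,k+1}, & \beta_{i,k}&\ge(1-s_{i,k})/k.
\end{align*}
For $m\ge2$ these are $2m-1$ variables and $6m-5$ constraints per agent, which gives the counts in Table~\ref{tab:size}. In $\LL$ the losses are themselves monotone. This lets $y_{i,k}$ do the work of $\beta_{i,k}$, and the single variable $y_{i,m}$ do the work of all the $\alpha_{i,k}$.

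\end{document}
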